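# Normalisation of cuts and the cost of calculating surrogate constraints

Claude

*Autonomous unpublished manuscript*

Generalised programming methods for the surrogate dual take each trial multiplier from a linear program in which every cut carries a normalising weight. It is shown that no deterministic rule which fixes a weight when its cut is generated, and which sees the problem only through its sub-problems, makes such a method polynomial. With $m$ constraints and optimal multipliers of margin $1/(100m)$, at least $2^{cm^{1/6}}$ iterations can be required, however ties in the linear program are broken. With unfavourable ties the best such rule requires $2^{\Theta(m)}$ iterations. If the weights may be revised, $O(m\log(2/\delta))$ iterations suffice for margin $\delta$. For fixed $m\ge3$, the worst case of Dyer's Euclidean normalisation, over problems and ties, is of exact order $\delta^{-(m-1)/2}$.

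*Key words:* Surrogate Constraints, Generalised Programming, Cutting Planes, Chebyshev Centre, Rate of Convergence.

## 1. Introduction

A surrogate constraint, in the sense of Glover [11], is a convex combination of the constraints of a mathematical program. Greenberg and Pierskalla [12] showed that finding the strongest one is a quasiconcave maximisation problem. Dyer [9] solved this problem by generalised programming: each one-constraint sub-problem gives a cut in the space of multipliers, and a linear program supplies the next multiplier. He proved convergence and left its rate as an open question. Calculations based on linear programming remain in use [7].

In such a linear program the scaling of the cuts matters. Without normalisation one has the methods of Dantzig and Wolfe [5] and Kelley [13]. An example of Nemirovski [18, Example 3.3.1] shows that these can take exponentially many iterations when ties are resolved badly. Nemhauser and Widhelm [17] proposed Euclidean normalisation to speed convergence, and experiments in [20] supported them. The same idea underlies the central cutting plane method of Elzinga and Moore [10], its use in column generation [15], and Dyer's algorithm. Other kinds of centre are known to give polynomial methods [23, 24]. The question considered here is whether the linear program can be made to do so by a good choice of normalisation.

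The answer depends on whether the weight of a cut is permanent. The main result, Proposition 3, shows that no deterministic rule for assigning permanent weights is polynomial. The rule may use the whole history and unlimited computation, and the linear program may return any optimal solution. Proposition 5 shows that revising the weights gives a polynomial method. To my knowledge, no earlier lower bound covers weights chosen adaptively. The lower bounds concern methods which keep all their cuts, test an exact optimum of the linear program, and learn about the problem only by solving sub-problems.

Section 2 defines the methods, and Section 3 determines the rate of Dyer's algorithm. The lower bounds for arbitrary permanent weights occupy Section 4. Section 5 gives upper bounds for permanent and for revised weights, and Section 6 a small example.

## 2. The normalised method

### 2.1. Definition and discussion

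Consider a feasible program

$$\text{(P)}\qquad f^*=\min\{f(x):x\in X,\ g(x)\le0\},$$

where $X$ is compact, $f$ is lower semicontinuous and $g:X\to R^m$ is continuous. Write $e=(1,\dots,1)$, $e_\ell$ for a unit vector, and $S=\{u\ge0:e\cdot u=1\}$. The surrogate sub-problem and the surrogate dual are

$$w(u)=\min\{f(x):x\in X,\ u\cdot g(x)\le0\},\qquad w^*=\sup\{w(u):u\in S\}.$$

**Algorithm G**

*Step 0:* Choose $u_1\in S$. Set $t\leftarrow1$.

*Step 1:* Find an optimal solution $x_t$ of the sub-problem for $u_t$. The new cut is $g_t=g(x_t)$.

*Step 2:* Choose a weight $\gamma_t>0$.

*Step 3:* Solve

$$\text{(LP)}\qquad y_t=\max\{y:\ u\cdot g_j\ge\gamma_jy\ \ (j\le t),\ u\in S\}.$$

If $y_t\le0$, stop. Otherwise let $u_{t+1}$ be an optimal $u$.

*Step 4:* $t\leftarrow t+1$. Go to Step 1.

A *rule* specifies $u_1$, and specifies $\gamma_t$ as a function of $m$ and everything generated so far, including $g_t$. A *tie-breaking procedure* chooses $u_{t+1}$ among the optimal solutions, also as a function of the history. Both are deterministic unless otherwise stated.

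Let $\hat g$ be the orthogonal projection of $g$ on $e^\perp$, and let $\sigma(g)=\|\hat g\|$, the norm being Euclidean. Then $u\cdot g/\sigma(g)$ is the signed distance from $u$ to the cut, measured in the plane of $S$. Dyer's rule is $\gamma_t=\sigma(g_t)$. For any rule, progress will be measured by his *radius*

$$r_t=\max_{u\in S}\ \min_{j\le t}\ u\cdot g_j/\sigma(g_j).$$

If $\sigma(g_t)=0$, then $g_t\le0$, the algorithm stops, and $r_t$ is taken to be zero. The radius is nonincreasing. It is at most $\sqrt2$, the diameter of $S$, because $u_j\cdot g_j\le0$.

### 2.2. Properties

Say that (P) has *margin* $\delta>0$ if some $u^*\in S$ satisfies

$$u^*\cdot g(x)>0\quad\text{and}\quad u^*\cdot g(x)\ge\delta\,\sigma(g(x))\qquad\text{whenever } f(x)<w^*.$$

Such a $u^*$ is an optimal multiplier. If none of $u_1,\dots,u_t$ is optimal, then $r_t\ge\delta$. A bound on the number of iterations with $r_t\ge\delta$ therefore bounds the time taken to reach an optimal multiplier.

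For lower bounds it is enough to let an adversary supply the cuts.

**Lemma 1.** *Suppose an adversary who watches the run supplies $g_1,\dots,g_T$ with $u_t\cdot g_t\le0$. Suppose some $u^*\in S$ satisfies $u^*\cdot g_t>0$ and $u^*\cdot g_t\ge\delta\sigma(g_t)$ for all $t$. Then the run occurs on a 0–1 program with margin $\delta$ and $w^*=f^*=1$. Each of the $T$ sub-problems has a unique solution, and $w(u_t)<\frac12$.*

**Proof.** Let $X$ consist of the unit vectors $x_1,\dots,x_{T+1}$ of $R^{T+1}$. For $t\le T$ put $f(x_t)=(t-1)/(2T)$ and $g(x_t)=g_t$; these are the data reported at iteration $t$. Put $f(x_{T+1})=1$ and $g(x_{T+1})=0$. Then $w(u^*)=f^*=1$, and the margin is $\delta$.

The point $u^*$ shows that each $y_t$ is positive, so $u_t\cdot g_j>0$ for $j<t$. Hence $x_t$ is the unique cheapest point satisfying the surrogate constraint for $u_t$. ∎

## 3. The Euclidean normalisation

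Dyer's Algorithm I is slightly more general than Algorithm G with $\gamma_t=\sigma(g_t)$. For a fixed $0<\theta\le1$, it accepts any $u_{t+1}\in S$ whose signed distance from every cut is at least $\theta r_t$. Its analysis uses a cap-packing argument of the kind introduced in [2, 8].

**Lemma 2.** *Let $d\ge1$ and $0<\epsilon\le1$. Let $z_1,\dots,z_N$ lie in a unit ball of $R^d$. Suppose there are vectors $a_i$ with $\|a_i\|\le1$ and $a_i\cdot(z_j-z_i)\ge\epsilon$ for $i<j$. Then $N\le C_d\,\epsilon^{-(d+1)/2}$.*

**Proof.** For $i<N$ it may be assumed that $\|a_i\|=1$. Consider the cap

$$\{z_i+v:\ \|v\|\le1,\ a_i\cdot v<\epsilon-1\}.$$

It misses the unit ball about $z_j$ for every $j>i$, so the caps are disjoint. Each has volume at least $c_d\epsilon^{(d+1)/2}$, and all lie in a ball of radius 2. ∎

**Proposition 1.** *Fix $m\ge3$ and $0<\theta\le1$. The largest number of iterations of Dyer's algorithm with $r_t\ge\delta$, over all problems and all permitted choices of multipliers, is of exact order $\delta^{-(m-1)/2}$ as $\delta\to0$. This order is attained with exact optima of (LP), on problems of margin $\delta$, before any optimal multiplier is tried.*

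**Proof.** Consider the iterations with $\rho\le r_t<2\rho$. At the first of them, the polytope cut out of $S$ has inradius less than $2\rho$. By Steinhagen's theorem [22], the width of a convex body is at most a dimensional constant times its inradius. The multipliers $u_{t+1}$ chosen at these iterations therefore lie in a slab of width $O(\rho)$.

Divide this slab into $O(1/\theta)$ slabs of width at most $\theta\rho/2$. If $u_i$ and $u_j$ are two of the multipliers and $i<j$, then

$$(u_j-u_i)\cdot\hat g_i/\sigma(g_i)\ge\theta\rho.$$

Within one thin slab, project the multipliers and the unit normals onto a bounding hyperplane, which has dimension $m-2$. The inequality survives with $\theta\rho/2$ on the right. Lemma 2 then bounds the number of these iterations by $O(\rho^{-(m-1)/2})$. Summing over $\rho=\delta,2\delta,4\delta,\dots$ gives the upper bound.

For the lower bound, relabel so that the first coordinate of $u_1$ is at least $1/m$, and supply $g_1=\delta\sigma(e_1)e-e_1$. No point of $S$ has signed distance more than $\delta$ from this cut. The distance is exactly $\delta$ on the facet opposite $e_1$.

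Let that facet have centre $z_0$ and inradius $\rho_0$. Inside it, take the spheres about $z_0$ with radii $\rho_0,\rho_0-\delta,\dots$, down to $\rho_0/2$. On the sphere of radius $\rho$ choose a maximal set of points with mutual distances at least $\sqrt{2\delta\rho}$. Each sphere contributes at least a constant times $\delta^{-(m-3)/2}$ points, and the number of spheres is of order $1/\delta$.

List the points, outer spheres first. At a point $z$ of radius $\rho$, supply the cut determined by

$$u\cdot g=(z-u)\cdot(z-z_0)/\rho\qquad(u\in S).$$

It has $\sigma(g)=1$ and vanishes at $z$. At a later point $z'$ of the same sphere its value is $\|z-z'\|^2/(2\rho)\ge\delta$. Its value is also at least $\delta$ on the inner spheres and at $z_0$. Thus each listed point is optimal in (LP) when its turn comes. Lemma 1 applies with $u^*=z_0$. ∎

For fixed $m\ge3$, the worst-case radius after $t$ iterations is therefore of order $t^{-2/(m-1)}$. The lower bound borrows from Nemirovski's example the use of a large optimal face.

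## 4. Arbitrary permanent weights

A rule can escape the preceding construction by giving a new cut a large weight. But a large weight also makes earlier weights small by comparison. The adversary below uses this to restart, on a nearly disjoint set of coordinates, each time the rule escapes.

### 4.1. Stages

The cuts are supplied in *stages*. Stage $s$ begins with an *opening cut* $P_s$, where $P_1=g_1$. The next cut is a *closing cut* $Q_s$, chosen so that

$$P_s+Q_s\le4e.$$

Let $\alpha_s$ and $\beta_s$ be the weights given to these two cuts, and put $W_s=\alpha_s+\beta_s$.

The cuts which follow are the *ordinary cuts* of stage $s$. An ordinary cut is *light* if it receives a weight below $10W_s$. The first one which is not light ends the stage and serves as $P_{s+1}$.

Call $v\in S$ *safe* for stage $s$ if

- $v\cdot g\ge5$ for every light cut $g$ of stage $s-1$, and
- $v\cdot g\ge\frac12$ for every cut $g$ up to and including $Q_{s-1}$.

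For $s=1$ every point is safe.

**Lemma 3.** (i) *If $v$ is safe for stage $s$, then $v\cdot g_j\ge5\gamma_j/\alpha_s$ for every cut preceding $P_s$.*

(ii) *If some safe $v$ has $v\cdot P_s\ge5$, then $u\cdot Q_s<0$ for every optimal $u$ of the program (LP) whose last cut is $P_s$.*

(iii) *Once $Q_s$ is present, (LP) forces $y\le4/W_s$. For $0\le y\le4/W_s$, a safe point satisfies the constraints of all cuts preceding $P_s$, and $\gamma_jy<40$ for the light cuts of stage $s$.*

**Proof.** By induction, every cut up to and including $Q_s$ has weight at most $W_s$. Indeed, the cuts up to $Q_{s-1}$ have weight at most $W_{s-1}\le\alpha_s/10$, and the light cuts of stage $s-1$ have weight below $10W_{s-1}\le\alpha_s$. These two bounds also give (i).

In (ii), the pair $(v,5/\alpha_s)$ is feasible. So every optimal $u$ has $u\cdot P_s\ge5$, and hence $u\cdot Q_s\le-1$.

For (iii), add the constraints for $P_s$ and $Q_s$. Then use (i) and the definition of a light cut. ∎

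The nearly disjoint sets come from a standard greedy construction, as in [19].

**Lemma 4.** *For positive integers $k$ and $h$, a set $\Omega$ of $6kh^2$ elements has $2^k$ subsets $B_1,B_2,\dots$ of size $kh$, any two of which share less than a fraction $1/h$ of their elements.*

**Proof.** Split $\Omega$ into $kh$ groups of size $6h$, and consider the sets containing one element from each group. A random such set shares $k$ or more elements with a given one with probability at most $\binom{kh}{k}(6h)^{-k}\le2^{-k}$. So another set can be added as long as fewer than $2^k$ have been chosen. ∎

In both constructions below, $*$ denotes a coordinate at which $u_1$ is at least $1/m$. The other coordinates consist of several copies of $\Omega$ and at least one spare coordinate $o$. The uniform distribution on a set $A$ of coordinates, regarded as a point of $S$, is written $\langle A\rangle$.

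### 4.2. Unfavourable ties

**Proposition 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$. For every rule there is a problem of margin $1/(100m)$ with $w^*=1$, and a choice of optimal solutions of (LP), for which $w(u_t)<\frac12$ for all $t\le2^{cm}$.*

**Proof.** Use Lemma 4 with $h=1300$ and $k=\lfloor(m-2)/(12h^2)\rfloor$, and let $T=2^k$. Take two copies of $\Omega$. Let $A_s$ be $B_s$ in the first copy, and $Z_t$ be $B_t$ in the second. Define the cuts as follows, with all unmentioned entries of the first two kinds equal to 1.

- $g_1$ is $80$ on $A_1$, $-320$ on $Z_1$, and $-80m$ at $*$.
- An ordinary cut of stage $s$, supplied at iteration $t$, is $80$ on $A_s\cup A_{s+1}$ and $-320$ on $Z_t$.
- $Q_s=4e-P_s$.

Then $u_1\cdot g_1<0$.

Each cut involves at most two of the sets in either copy of $\Omega$, where $Q_s$ is regarded as involving the same sets as $P_s$. Its entries are at least $-320$ on those sets and at least 1 elsewhere in the copy. Its mean over any set $A_l$ or $Z_l$ which it does not involve is therefore at least $1-2\cdot321/h>\frac12$.

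Suppose $P_s$ was supplied at iteration $\tau$. The point $\langle A_s\rangle$ is safe and has $\langle A_s\rangle\cdot P_s=80$. By Lem 3(ii), $Q_s$ may be supplied next.

At a later iteration $t$ of the stage, consider

$$v=(\tfrac34-\kappa)\langle A_s\rangle+\kappa\langle Z_\tau\rangle+\tfrac14\langle Z_t\rangle,\qquad0\le\kappa\le\tfrac14.$$

No cut up to $Q_{s-1}$ involves any of these three sets. The light cuts so far supplied in stages $s-1$ and $s$ equal 80 on $A_s$ and involve neither $Z_\tau$ nor $Z_t$. So $v$ is safe, and those light cuts have value at least 40 at $v$.

Now $v\cdot P_s$ is at least 60 when $\kappa=0$, and is negative when $\kappa=\frac14$. Choose $\kappa$ so that $v\cdot P_s=4\alpha_s/W_s$. Then $v\cdot Q_s=4\beta_s/W_s$. By Lemma 3(iii), $(v,4/W_s)$ is optimal in (LP). Take $u_t=v$. The next ordinary cut has $u_t\cdot g_t\le60-80<0$, so it may be supplied.

This continues for $T$ iterations. Every cut is at least 1 at $o$ and has norm at most $100m$. Apply Lemma 1 with $u^*=e_o$. ∎

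This argument leaves open the possibility that good tie-breaking would rescue the method. To exclude it, the adversary must force the optimum of (LP) through a long sequence of positions.

### 4.3. A binary counter

The following inequalities are related to lexicographic cuts [4]. The property needed is that they continue to work when their right-hand sides are perturbed.

For $\xi\in R^D$ define the *walls* $a_i(\xi)=1-\xi_i$ and the objective

$$p(\xi)=\sum_{i=1}^D4^{-i}\xi_i.$$

For a nonempty set $I\subseteq\{1,\dots,D\}$ with largest element $i$, put

$$b_I(\xi)=\tfrac12-\xi_i+2\sum_{j\in I,\ j<i}(1-\xi_j).$$

Say that $I'$ *precedes* $I$ if the least element of their symmetric difference belongs to $I'$. This is a total order.

Fix a nonempty $I$. For $i\in I$ let $\phi_i=a_i$. For $i\notin I$ let $\phi_i=b_{I(i)}$, where

$$I(i)=\{j\in I:j<i\}\cup\{i\}.$$

Each $I(i)$ precedes $I$. Let $\Phi_I$ consist of all the walls and all $b_{I'}$ with $I'$ preceding $I$.

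**Lemma 5.** (i) *There are numbers $0<\nu_i\le4^{-i}$ and $0<p_0<\frac13$ such that $p=p_0-\sum_i\nu_i\phi_i$.*

(ii) *Suppose $0\le\mu(\phi)\le1/(16D)$ for each $\phi\in\Phi_I$. The equations $\phi_i(\xi)=\mu(\phi_i)$, $i=1,\dots,D$, have a unique solution $\bar\xi$. It lies in $[0,1]^D$, satisfies $\phi(\bar\xi)\ge\mu(\phi)$ for all $\phi\in\Phi_I$, and has $b_I(\bar\xi)<0$.*

**Proof.** For (i), comparison of coefficients gives $\nu_i=4^{-i}$ for $i\notin I$, and

$$\nu_i=4^{-i}-2\sum_{j>i,\ j\notin I}4^{-j}>0\qquad(i\in I).$$

All the $\phi_i$ vanish at the point which is 1 on $I$ and $\frac12$ elsewhere. Evaluating $p$ there gives the bounds on $p_0$.

The equations in (ii) are triangular. They give $\bar\xi_i=1-\mu(a_i)$ for $i\in I$, and

$$\bar\xi_i=\tfrac12-\mu(\phi_i)+2\sum_{j\in I,\ j<i}\mu(a_j)\in[\tfrac7{16},\tfrac58]\qquad(i\notin I).$$

So all the wall inequalities hold.

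Let $I'$ precede $I$, and let $j$ be the least element of their symmetric difference. If $j=\max I'$, then $b_{I'}=\phi_j$ and its inequality holds with equality. Otherwise $b_{I'}$ contains the term $2(1-\xi_j)$ with $j\notin I$, and

$$b_{I'}(\bar\xi)\ge\tfrac12-1+\tfrac34=\tfrac14\ge\mu(b_{I'}).$$

Finally, $b_I(\bar\xi)\le-\frac12+2D/(16D)<0$. ∎

**Example 1.** Let $D=2$ and $\mu=0$. Subject to the walls, $p$ is maximised at $(1,1)$. The successive inequalities

$$\xi_2\le\tfrac12+2(1-\xi_1),\qquad\xi_1\le\tfrac12,\qquad\xi_2\le\tfrac12$$

move the maximiser to $(1,\frac12)$, $(\frac12,1)$ and $(\frac12,\frac12)$.

### 4.4. Arbitrary ties

**Proposition 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$. For every rule and every tie-breaking procedure there is a problem of margin $1/(100m)$, with $w^*=f^*=1$, on which Algorithm G has*

$$w(u_t)<\tfrac12\qquad\text{for all } t\le2^{cm^{1/6}}.$$

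*Each of these sub-problems has a unique optimal solution.*

**Proof.** Put $\Lambda=640D$, $H=4D\Lambda$ and $h=6000D^2$, where $D$ is the largest integer with $2+12D(D+2)h^2\le m$. Thus $D$ is of order $m^{1/6}$. Use Lemma 4 with $k=D$. The adversary will continue for $T=2^D-1$ iterations.

*The coordinates.* Take $2(D+2)$ copies of $\Omega$, each labelled by a parity and a layer $i\in\{0,\dots,D+1\}$.

For $0\le i\le D$, let $A_{s,i}$ be $B_s$ in layer $i$ with the parity of $s$. Let $A_s$ be the union of these sets. If an ordinary cut of stage $s$ is due at iteration $t$, let $Z_t$ be $B_t$ in layer $D+1$ with the parity of $s+1$. Define $Z_1$ in the same way, with odd parity.

If $P_s$ was supplied at iteration $\tau$, put $F_s=A_s\cup Z_\tau$. All of $F_s$ has the parity of $s$. During stage $s$, define a linear map $u\mapsto\xi(u)\in R^D$ by

$$\xi_i(u)=2D\sum_{\ell\in A_{s,i}}u\cdot e_\ell\qquad(i=1,\dots,D).$$

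*The cuts.* The first cut is $10$ on $A_1$, $-10$ on $Z_1$, $-10m$ at $*$, and 1 elsewhere. It satisfies $u_1\cdot g_1<0$.

An ordinary cut of stage $s$ will *represent* a function $\phi$, which is either a wall or some $b_I$. At iteration $t$ its entry at coordinate $\ell$ is

$$\begin{cases}\Lambda\,\phi(\xi(e_\ell))&\ell\in F_s,\\10&\ell\in A_{s+1},\\-10&\ell\in Z_t,\\1&\text{otherwise.}\end{cases}$$

The parities and layers make these cases disjoint. In particular, whichever cut becomes $P_s$, it is $10$ on $A_s$ and $-10$ on $Z_\tau$.

The closing cut is defined by

$$(P_s+Q_s)\cdot e_\ell=\begin{cases}3+p(\xi(e_\ell))/D&\ell\in F_s,\\2&\text{otherwise.}\end{cases}$$

Since $p(\xi(e_\ell))\le D/2$, the requirement $P_s+Q_s\le4e$ is met.

For $u\in S$, let $\omega$ be its total mass outside $F_s$. Then

$$u\cdot(P_s+Q_s)=3-\omega+p(\xi(u))/D.\tag{1}$$

If $g$ represents $\phi$, then, because $\phi$ is affine and $\phi(0)>0$,

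$$u\cdot g\le\Lambda\phi(\xi(u))+10\omega,\qquad\text{with equality if }\omega=0.\tag{2}$$

*Safe points.* Every $\phi(\xi(e_\ell))$ lies in $[-4D,2D]$. Hence, apart from the coordinate $*$, all entries of all cuts lie in $[-H,H+2]$. In each copy of $\Omega$, a cut equals 1 outside a single set $B_l$. Its mean over any other of the sets in that copy is at least $1-(H+1)/h\ge\frac12$.

Call $v$ *regular* for stage $s$ if it is a convex combination of

$$\langle A_{s,0}\rangle,\ \dots,\ \langle A_{s,D}\rangle,\ \langle Z_\tau\rangle$$

with coefficient at most $\frac12$ on the last. No cut up to $Q_{s-1}$ involves any of these sets. The light cuts of stage $s-1$ equal 10 on $A_s$ and do not involve $Z_\tau$. So regular points are safe.

In particular $\langle A_{s,0}\rangle$ is safe, and $P_s$ has value 10 there. By Lemma 3(ii), the closing cut may always be supplied when it is due.

*The strategy.* Suppose an ordinary cut is due at iteration $t$. If some wall not yet used in this stage has a representing cut which is negative at $u_t$, supply that cut. Otherwise supply the cut representing $b_I$, where $I$ is the first nonempty set not yet used in this stage. Such a set exists because $t\le T$.

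It remains to prove that, in the second case, the cut is negative at $u_t$.

*An upper bound for (LP).* Drop the subscript $s$, and write $u=u_t$ and $y=y_{t-1}$. For $\phi\in\Phi_I$, let $\gamma(\phi)$ be the weight of the cut representing $\phi$ in this stage. For an unused wall put $\gamma(\phi)=0$. All these numbers are less than $10W$.

The cut representing an unused wall is nonnegative at $u$. So (2) and the constraints of (LP) give

$$\Lambda\phi(\xi(u))\ge\gamma(\phi)y-10\omega\qquad(\phi\in\Phi_I).\tag{3}$$

With $\phi_i$, $\nu_i$ and $p_0$ as in Lemma 5, define

$$W'=W+\frac1{D\Lambda}\sum_i\nu_i\gamma(\phi_i),\qquad\bar y=\frac{3+p_0/D}{W'}.$$

Substitute $p=p_0-\sum\nu_i\phi_i$ in (1). Using $Wy\le u\cdot(P+Q)$ and (3), one obtains

$$W'y\le W'\bar y-\Big(1-\frac{10}{D\Lambda}\sum_i\nu_i\Big)\omega.\tag{4}$$

The bracket is positive.

*The bound is attained.* Since $0<\bar y\le4/W$, the numbers $\mu(\phi)=\gamma(\phi)\bar y/\Lambda$ lie between 0 and $40/\Lambda=1/(16D)$. Let $\bar\xi$ be the point given by Lemma 5(ii).

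Form the regular point $v$ with mass $\bar\xi_i/(2D)$ on $A_{s,i}$ for $i\ge1$, mass $\frac12-\alpha\bar y/20$ on $Z_\tau$, and the remainder on $A_{s,0}$. These masses are nonnegative, since $\bar\xi\in[0,1]^D$ and $\alpha\bar y\le4$.

Then $\xi(v)=\bar\xi$ and $v\cdot P=\alpha\bar y$. By (1),

$$v\cdot(P+Q)=3+\frac1D\Big(p_0-\sum_i\nu_i\mu(\phi_i)\Big)=W\bar y,$$

so $v\cdot Q=\beta\bar y$. The pair $(v,\bar y)$ satisfies the constraints of the light cuts of this stage, by (2) and Lemma 5(ii). It satisfies those of the cuts preceding $P$, by Lemma 3(iii). It is therefore feasible, and $y\ge\bar y$.

*Conclusion.* Now (4) forces $y=\bar y$ and $\omega=0$. Because each $\nu_i$ is positive, it also forces equality in (3) for every $\phi_i$. By the uniqueness in Lemma 5(ii), $\xi(u)=\bar\xi$, whichever optimal $u$ was chosen. By (2), the cut representing $b_I$ has value $\Lambda b_I(\bar\xi)<0$ at $u$, as required.

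The adversary thus continues for $T$ iterations. Every cut equals 1 at $o$ and has norm at most $10m+2+(H+2)\sqrt m\le100m$. Apply Lemma 1 with $u^*=e_o$. ∎

Two variations follow from the same construction.

First, the cuts belong to a finite family depending only on $m$ and the coordinate $*$. Let $X$ index the whole family, with $f=0$, together with the final point of Lemma 1. For a given $u_1$, this single problem defeats every rule and tie-breaking procedure, even randomised ones, provided the adversary may choose among the optimal solutions of each sub-problem.

Second, every cut is strictly negative at its own trial multiplier. The adversary may multiply each cut by a positive factor before presenting it, and divide the returned weight by that factor. If the factors decrease fast enough, $x_t$ is the unique minimiser of $u_t\cdot g(x)$ on $X$. The bound therefore also holds when Step 1 returns the most violated cut, as in Dantzig–Wolfe pricing.

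## 5. Two faster normalisations

In this section $n=m-1\ge1$ and $0<\delta\le1$. Volumes are taken in the plane of $S$.

### 5.1. Permanent weights

The next result shows that the exponent in Proposition 2 has the right order. It also shows that, for fixed $m$, permanent weights can do much better than the Euclidean ones.

**Proposition 4.** *There is a rule for which, with any tie-breaking, the number of iterations with $r_t\ge\delta$ is at most $10^n\big(1+8^nn\ln(2/\delta)\big)$.*

**Proof.** The rule works in phases. At the start of a phase, let $U$ be the subset of $S$ on which all existing cuts are nonnegative, and let $V>0$ be its volume.

The mean of $\operatorname{vol}(U\cap(2z-U))$ over $z\in U$ is $2^{-n}V$, as observed in [21]. Choose $z$ so that

$$L=(U-z)\cap(z-U)$$

has volume at least $2^{-n}V$. Then $z$ is interior to $U$. Choose $\Gamma>0$ so that $(z,1/\Gamma)$ is feasible in the current (LP).

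For a new cut $g$, let $\lambda(g)=\max\{v\cdot g:v\in L\}$. If $z\cdot g>\lambda(g)/2$, give it the weight $\Gamma\,z\cdot g$. Otherwise give it the weight 1 and end the phase.

Until the phase ends, $(z,1/\Gamma)$ stays feasible. If $j<t$ are iterations of the phase, it follows that

$$u_t\cdot g_j\ge z\cdot g_j>\lambda(g_j)/2,\qquad u_j\cdot g_j\le0.$$

The sets $u_t+\frac14L$ are therefore disjoint. They lie in $U+\frac14(U-z)$, which has volume $(5/4)^nV$. So a phase has at most $10^n$ iterations.

Let $g$ end the phase without stopping the algorithm, and choose $v\in L$ with $v\cdot g=-\lambda(g)$. The set $z+\frac34v+\frac14L$ lies in $U$, and $g$ is nonpositive on it. The phase thus removes at least a fraction $8^{-n}$ of the volume.

While $r_t\ge\delta$, the remaining polytope contains a copy of $S$ scaled by $\delta/\sqrt2$. Hence at most $8^nn\ln(\sqrt2/\delta)$ phases have been completed. ∎

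### 5.2. Revised weights

Suppose now that all the weights may be chosen afresh in Step 2. The choice below adapts the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [23]. Only the centre of the ellipsoid is required to lie in $S$, and this is what allows (LP) to produce it.

For a positive definite operator $M$ on $e^\perp$, put $\psi(M)=\ln\det M-\frac1{10}\operatorname{tr}M$. Consider

$$\Psi_t=\max\big\{\psi(M):\ u\in S,\ \ u\cdot g_j\ge(\hat g_j\cdot M\hat g_j)^{1/2}\ \ (j\le t)\big\}.\tag{5}$$

The maximum is attained when $r_t>0$. Take an optimal $M$, and set $\gamma_j=(\hat g_j\cdot M\hat g_j)^{1/2}$ for all $j\le t$.

**Proposition 5.** *With these revised weights and any tie-breaking, the number of iterations with $r_t\ge\delta$ is at most $16n\ln(3/\delta)$.*

**Proof.** The choice of weights gives $y_t\ge1$. If $y_t>1$, all the cut constraints in (5) would be slack at $(u_{t+1},M)$. Then $M$ would be the unconstrained maximiser of $\psi$, which is 10 times the identity. This would give $r_t>\sqrt{10}$, which is impossible. So $y_t=1$, and every optimal $u_{t+1}$ forms an optimal pair with $M$ in (5). For $t=0$, any $u_1$ forms an optimal pair with the unconstrained maximiser.

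Suppose $r_{t+1}>0$. Write $u=u_{t+1}$, let $(u',M')$ attain $\Psi_{t+1}$, and put $d=u'-u$. The new cut $g$ satisfies $d\cdot\hat g\ge(\hat g\cdot M'\hat g)^{1/2}$. By the Cauchy–Schwarz inequality, $d\cdot M'^{-1}d\ge1$.

By simultaneous diagonalisation, write

$$M=R\operatorname{diag}(1/\lambda_i)R^{\mathsf T},\qquad M'=R\operatorname{diag}(\lambda_i)R^{\mathsf T},$$

with $R$ invertible and $\lambda_i>0$. Put

$$M''=\tfrac18(M+M')+\tfrac34RR^{\mathsf T}+\tfrac18dd^{\mathsf T}.$$

For $j\le t$, let $q=u\cdot g_j$ and $q'=u'\cdot g_j$. The Cauchy–Schwarz inequality gives $\|R^{\mathsf T}\hat g_j\|^2\le qq'$. Hence

$$\hat g_j\cdot M''\hat g_j\le\tfrac18(q^2+q'^2)+\tfrac34qq'+\tfrac18(q'-q)^2=\Big(\frac{q+q'}2\Big)^2.$$

So $(\frac12(u+u'),M'')$ is feasible in (5).

Since $2RR^{\mathsf T}\preceq M+M'$ and $\|d\|^2\le2$,

$$\operatorname{tr}M''\le\tfrac12(\operatorname{tr}M+\operatorname{tr}M')+\tfrac14.$$

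Let $\lambda=\min\lambda_i$ and $\tilde d=R^{-1}d$. Then $\sum\tilde d_i^2/\lambda_i\ge1$, so $\|\tilde d\|^2\ge\lambda$. The matrix $R^{-1}M''R^{-\mathsf T}$ is the sum of $\frac18\tilde d\tilde d^{\mathsf T}$ and a diagonal matrix with entries $(\lambda_i+\lambda_i^{-1}+6)/8\ge1$. Therefore

$$\frac{\det M''}{(\det M\det M')^{1/2}}\ge\frac{\lambda+\lambda^{-1}+6}8+\frac\lambda8\ge\frac{6+2\sqrt2}8>1.1.$$

It follows that $\Psi_t\ge\psi(M'')\ge\frac12(\Psi_t+\Psi_{t+1})+\ln1.1-\frac1{40}$. Thus $\Psi_{t+1}\le\Psi_t-\frac18$.

Initially $\Psi_0=n(\ln10-1)$. If $r_t\ge\delta$, then $\delta^2$ times the identity is feasible in (5), so $\Psi_t\ge2n\ln\delta-n/10$. The bound follows. ∎

**Corollary 1.** *On problems of margin $1/(100m)$, consider the number of iterations needed to reach an optimal multiplier, in the worst case over problems and ties. For the best rule with permanent weights it is $2^{\Theta(m)}$. With the revised weights above it is $O(m\log m)$.*

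**Proof.** Combine Propositions 2, 4 and 5. ∎

## 6. Example

The Euclidean normalisation can be slow with three constraints and no ties at all. Let $0<\delta<\frac14$. Start at $u_1=(\frac13,\frac13,\frac13)$ and supply $g_1=(\delta-1,2\delta,\delta)$. Then $u_2=(0,1,0)$.

Whenever $u_t=(0,z_t,1-z_t)$ with $z_t\ge\delta$, supply $g_t=(z_t,z_t-1,z_t)$. The Euclidean weights are

$$\gamma_1=\sqrt{\tfrac23(1+\delta+\delta^2)},\qquad\gamma_t=\sqrt{\tfrac23}\quad(t\ge2).$$

The unique optimum of (LP) has first coordinate zero and is equidistant from the first and last cuts. With $\rho=\delta(1+\delta+\delta^2)^{-1/2}$, this gives

$$z_t-z_{t+1}=\rho(1+z_{t+1}),\qquad\text{so}\qquad1+z_t=2(1+\rho)^{2-t}.$$

The run lasts about $(\ln2)/\delta$ iterations. By Lemma 1, with $u^*=(0,0,1)$, it occurs on a problem of margin $\delta$.

For $\delta=10^{-6}$, more than 690,000 sub-problems are solved without reaching an optimal multiplier. On the same problem the revised weights of Proposition 5 reach one within 478 iterations.

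## 7. Discussion and conclusions

The expectation that normalisation speeds generalised programming is justified in one sense. For fixed $m$, suitable permanent weights replace the order $\delta^{-(m-1)/2}$ of the Euclidean rule by $\log(1/\delta)$. As $m$ grows, however, every deterministic rule for permanent weights fails to be polynomial, even on problems with a wide margin and no duality gap. Revising the old weights removes the difficulty without changing the form of the linear program.

The limits of these results should be stated. The bounds count sub-problems and ignore the work of choosing weights. The sets $X$ in Section 4 are exponentially large, as is usual in column generation, so no hardness in terms of an explicit input is claimed. The constants there are far too large to say anything about small problems. Section 4 also does not cover Dyer's damped steps with $\theta<1$, the deletion of cuts, or weights on the constraints $u\ge0$.

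Two questions remain. One is whether the exponent $1/6$ in Proposition 3 can be raised to 1. The other is whether random permanent weights can be polynomial when the answers to the sub-problems are fixed in advance.

## 8. Note

Some related work concerns the complexity of the problem itself. The computational complexity of the surrogate dual is treated in [1, 6]. Klein and Young [14] give lower bounds, polynomial in the reciprocal of the accuracy, for all methods of Dantzig–Wolfe type. Nearly optimal rates for convex minimisation over an $L_1$ ball with Euclidean-bounded subgradients have recently been obtained in [3, 16], by methods outside the class studied here. The sharp contraction factor for the ordinary inscribed ellipsoid method is the subject of [25].
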